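# Modular pooling designs from a greedy rule: a short proof

Claude

*Autonomous unpublished manuscript*

A modular pooling design splits repeatedly into balanced batches, with better recovery guarantees for smaller batches. Erlich, Gilbert, Ngo, Rudra, Thierry-Mieg, Wootters, Zielinski and Zuk showed that such designs, for $n=q^k$ specimens and $d$ positives, can be built in polynomial time with $O(d^2\log n\cdot\log d/(\log\log d)^2)$ pools, for a suitable field size $q$. We give a short, self-contained proof. It starts from the all-ones vector and adds generators to a linear code one at a time, choosing each entry by the pigeonhole principle. The argument applies to every $k\ge3$ and every prime power $q\ge22d$. It recovers the original parameters, reaches all levels of the splitting, and needs only $O(d^2\log n)$ pools when $q=\Theta(d)$.

combinatorial group testing | modular designs | linear codes | greedy algorithms

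## Significance

The existing route to modular designs with few pools passes through random codes, their duals, an estimate on weight distributions, and a derandomization. One elementary inequality can replace all four. The resulting algorithm only adds up scores and picks the smallest total.

## Introduction

A pooling design is a binary matrix whose rows are pools and whose columns are specimens. It is *$d$-disjunct* if no column is covered by $d$ or fewer other columns. In that case up to $d$ positive specimens can be found by discarding every member of a negative pool. Kautz and Singleton [8] obtained such matrices from codes of large distance. Porat and Rothschild [9] constructed codes that give $O(d^2\log n)$ pools in deterministic polynomial time.

Erlich et al. [4] identified two further properties that matter in the laboratory. A design should be *balanced*, with pools of equal size and equal use of each specimen. It should also be *modular*: cutting the specimens into $q$ consecutive batches, and cutting again, should give balanced designs whose disjunctness improves. Their main construction theorem [4, Theorem 2] produces, in time polynomial in $n=q^k$, a *strictly modularly disjunct* matrix with $\Theta(k)$ levels and $t$ rows, where

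$$q=\Theta\!\left(\frac{d\log d}{\log\log d}\right),\qquad k=\Theta\!\left(\frac{m\log\log d}{d\log d}\right),\qquad t=mq=O\!\left(\frac{d^2\log n\,\log d}{(\log\log d)^2}\right). \tag{1}$$

Here $m$ is the number of pools that contain a given specimen.

We reprove this theorem. The next section describes the construction and its relation to earlier work. The Appendix contains the definitions and complete proofs, which rely on none of the cited results.

## Challenges and Results

**What the code must satisfy.** Let $g_1,\dots,g_k\in\mathbb F_q^m$ generate a code, and let $C_i$ be the span of $g_i,\dots,g_k$. As observed in [4], two properties suffice. The code should be *heavy*, meaning that $g_k$ has no zero entry, which makes the batches balanced. It should also have good *nested distance*, meaning that every $C_i$ has large distance, which makes the batches disjunct.

The proof in [4] draws the generators at random and then looks for a codeword without zeros. It applies the Gilbert–Varshamov (GV) bound to the subcodes and their duals, and inserts the dual distance into an estimate of Cheung [2]. Two analytic lemmas show that the estimate is positive, and this step dictates the value of $q$ in (1). The proof then changes basis and outlines how to run $\Theta(k)$ copies of the derandomization in [9] together.

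**A greedy construction.** We put the codeword without zeros in first. Set $g_k=(1,\dots,1)$, and choose $g_{k-1},\dots,g_1$ in that order. To choose $g_i$, apply the following rule with $W=C_{i+1}$ and $\lambda=q/d_i$, where $d_i$ is the disjunctness wanted at level $i$.

> **Greedy rule.** Give every word of $W$ the score 1. For each position $p=1,\dots,m$, divide $W$ into $q$ classes, possibly empty, according to the symbol in position $p$. Select a class of least total score. Write its symbol in position $p$ of the new vector, and multiply the score of each word in that class by $\lambda$.

For example, take $q=16$ and $m=6$, which fills a 96-well plate. In the first round $W$ consists of the constant words, so the rule always prefers an unused symbol. Breaking ties in order gives $g_{k-1}=(0,1,2,3,4,5)$. The first 256 columns are then those of the Reed–Solomon design in [4].

**Guarantees.** Let $k\ge2$, and suppose that positive integers $d_1\le\dots\le d_{k-1}$ satisfy

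$$q^{k-i}\le\left(\frac{q}{e\,d_i}\right)^{m/d_i}\qquad(1\le i<k). \tag{2}$$

Then every batch at level $i$ is exactly balanced and $d_i$-disjunct (Theorem 1). For $k\ge3$ and $q\ge22d$, one choice of parameters gives (1), and another gives $O(d^2\log n)$ pools (Theorem 2). Changing $\lambda$ puts every $C_i$ on the GV bound (Proposition 2), so the distance guarantees used inside the proof in [4] are also retained.

The gain in the number of pools is asymptotic. For $q=16$, $m=6$ and $k=3$, condition (2) certifies only $d_1=1$, while the Reed–Solomon design is 2-disjunct.

**Earlier work.** The ingredients are known. The passage from codes to designs is due to [8], and its modular form to [4]. Enlarging a code by a distant vector is the classical greedy approach to the GV bound [1, 5, 12]. A version guided by a potential function appears in [6].

Our scoring rule is the method of conditional expectations with an exponential potential, in the tradition of [3, 10]. Its closest precedent is the construction of weak designs by Raz, Reingold and Vadhan [11], who choose sets one at a time while controlling $\sum_{j<i}2^{|S_i\cap S_j|}$. Guruswami and Rudra [7] used conditional expectations to build nested list-decodable codes.

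The closest algorithm for group testing is that of Porat and Rothschild [9]. It fixes one coordinate of all the generators before moving to the next coordinate, and it tracks conditional binomial tail probabilities. Their theorem guarantees the distance of the whole code, but neither heaviness nor improved distance for subcodes.

Our contribution is to combine these ideas in an order that makes both extra properties automatic. Starting from the all-ones vector gives heaviness. Finishing each generator before starting the next gives nested distance, because later choices never alter an earlier subcode.

## Appendix

**Background and definitions.** Throughout, $q$ is a prime power and $m$ is a positive integer. For $u,v\in\mathbb F_q^m$, let $\operatorname{agr}(u,v)$ be the number of positions in which $u$ and $v$ agree.

**Definition 1** (Disjunctness and regularity). *A binary matrix is $d$-disjunct if the support of no column lies in the union of the supports of $d$ or fewer other columns. It is strongly $(r,c)$-regular if each row has exactly $r$ ones and each column has exactly $c$ ones.*

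The *level-$i$ blocks* of a matrix are obtained by cutting its columns into $q^{i-1}$ consecutive parts of equal size.

**Definition 2** (Strict modularity). *Let $1\le d_1\le\dots\le d_\ell$ be integers with $d_1<d_\ell$. A matrix is $((d_1,\dots,d_\ell),q,\ell)$-strictly modularly disjunct if the following holds for each $i\le\ell$. Every level-$i$ block is $d_i$-disjunct and strongly $(r,c)$-regular for some $r,c$, and the $q$ level-$(i+1)$ blocks inside it are strongly $(r/q,c)$-regular.*

This is the recursion of [4, Definitions 8 and 9] written out, with strictness imposed on the sequence as a whole. The sub-blocks inherit $d_i$-disjunctness automatically. We demand exact regularity, whereas [4] lets the row and column sums vary by one.

**Modular matrices from linear codes.** Let $g_1,\dots,g_k\in\mathbb F_q^m$ be linearly independent, and put $C_i=\operatorname{span}(g_i,\dots,g_k)$. Their *design* is the following $mq\times q^k$ matrix. Its columns are indexed by the words $c=x_1g_1+\dots+x_kg_k$, in lexicographic order of $(x_1,\dots,x_k)$. Its rows are indexed by pairs $(p,a)$ with $1\le p\le m$ and $a\in\mathbb F_q$. The entry is 1 exactly when $c_p=a$.

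The next statement is the reduction of [4, 8].

**Proposition 1.** *Suppose that $g_k$ has no zero entry, and that every nonzero word of $C_i$ has fewer than $m/d_i$ zeros. Then every level-$i$ block of the design is strongly $(q^{k-i},m)$-regular and $d_i$-disjunct.*

*Proof.* Each column has $m$ ones. Fixing $x_1,\dots,x_{k-1}$ gives a *run* of $q$ consecutive columns $v+x_kg_k$. Since $g_k$ has no zero entry, these words take each symbol once in each position. A run therefore puts exactly one 1 in each row. A level-$i$ block consists of $q^{k-i}$ runs, which proves regularity.

Within a level-$i$ block, $x_1,\dots,x_{i-1}$ are fixed. Two distinct words of the block thus differ by a nonzero word of $C_i$, so their columns share fewer than $m/d_i$ ones. Hence $d_i$ or fewer other columns cannot cover all $m$ ones of a column. □

**Greedy linear codes.** The following inequality is the only tool we need.

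**Lemma 1.** *For $W\subseteq\mathbb F_q^m$ and $\lambda>1$, the greedy rule returns a vector $g$ such that*

$$\sum_{w\in W}\lambda^{\operatorname{agr}(g,w)}\le|W|\left(1+\frac{\lambda-1}{q}\right)^m.$$

*Proof.* The total score starts at $|W|$. At each position the selected class holds at most a $1/q$ fraction of the total. Multiplying its scores by $\lambda$ therefore multiplies the total by at most $1+(\lambda-1)/q$. After $m$ positions the score of $w$ is $\lambda^{\operatorname{agr}(g,w)}$. □

**Theorem 1.** *Let $k\ge2$ and $n=q^k$. Suppose that positive integers $d_1\le\dots\le d_{k-1}$ satisfy (2), and put $d_k=q-1$. Given these parameters, a deterministic algorithm builds an $mq\times n$ matrix whose level-$i$ blocks are strongly $(q^{k-i},m)$-regular and $d_i$-disjunct for all $1\le i\le k$. Its running time is polynomial in $m$ and $n$.*

*Proof.* Set $g_k=(1,\dots,1)$. For $i=k-1,\dots,1$, obtain $g_i$ from the greedy rule with $W=C_{i+1}$ and $\lambda=q/d_i$. Condition (2) forces $\lambda>e$. Since $1+(\lambda-1)/q<e^{1/d_i}$, Lemma 1 and (2) give

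$$\lambda^{\operatorname{agr}(g_i,w)}<q^{k-i}e^{m/d_i}\le\lambda^{m/d_i}\qquad\text{for all }w\in C_{i+1}.$$

Thus $\operatorname{agr}(g_i,w)<m/d_i$. In particular $g_i\notin C_{i+1}$, so the generators are independent.

Consider a nonzero word of $C_i$. If it is a multiple of $g_k$, it has no zeros. Otherwise it equals $a(g_j-w)$ for some $a\ne0$, $i\le j<k$ and $w\in C_{j+1}$. Its number of zeros is then

$$\operatorname{agr}(g_j,w)<m/d_j\le m/d_i.$$

Proposition 1 now applies at every level.

Choosing $g_i$ and listing $C_i$ take $O(mq^{k-i+1})$ arithmetic and field operations, for a total of $O(mn)$. After scaling by $d_i^m$, each score is an integer no larger than $q^m$. Exact arithmetic therefore takes polynomial time. □

It remains to choose the parameters.

**Theorem 2.** *Let $d\ge1$ and $k\ge3$ be integers, let $q\ge22d$ be a prime power, and put*

$$n=q^k,\qquad m=\left\lceil\frac{d\ln n}{\ln(q/(ed))}\right\rceil.$$

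*In deterministic time polynomial in $n$, one can build an $mq\times n$ matrix that is $((d_1,\dots,d_{k-1}),q,k-1)$-strictly modularly disjunct. Any nondecreasing, nonconstant sequence of positive integers satisfying (2) may be prescribed. One such sequence is $d_i=d$ for $i<2k/3$ and $d_i=2d$ for $i\ge2k/3$. Moreover:*

*(a) If $d\ge3$ and $q=\Theta(d\log d/\log\log d)$, then $k$ and the number of rows are as in (1).*

*(b) If $q<44d$, then the number of rows is $O(d^2\log n)$.*

*Proof.* Put $\rho=q/(ed)$. Then $\rho\ge8$ and $\rho^{m/d}\ge q^k$, so the value $d$ satisfies (2) at every level. Since $\rho/2\ge\rho^{2/3}$,

$$(\rho/2)^{m/(2d)}\ge\rho^{m/(3d)}\ge q^{k/3}.$$

Hence the value $2d$ satisfies (2) whenever $i\ge2k/3$. The stated sequence is nonconstant because $1<2k/3\le k-1$.

For this or any other permitted sequence, Theorem 1 controls levels $1,\dots,k$. That is all Definition 2 requires for $\ell=k-1$. The time is polynomial in $n$ because $m\le\lceil d\ln n\rceil$ and $d<n$.

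In case (a), $\ln q=\Theta(\log d)$ and $\ln\rho=\Theta(\log\log d)$. Thus $m=\Theta(d\log n/\log\log d)$, and substituting into $k=\ln n/\ln q$ and $t=mq$ gives (1). In case (b), $mq<44d\lceil d\ln n\rceil$. □

In both cases $q$ can be taken to be a power of two. Case (a) is Theorem 2 of [4], with $\ell=k-1$. In that regime the condition $q\ge22d$ holds automatically for large $d$. The assumption $k\ge3$ arises because Definition 2 needs $\ell\ge2$ and inspects one further level. For $k=2$, Theorem 1 still gives two levels, with disjunctness $d$ and $q-1$.

This completes the proof of the main theorem. The two remaining paragraphs record what else the same construction provides.

**Nested distance on the GV bound.** The proof in [4] measures each subcode against the GV bound. For $C_i$, which has dimension $k-i+1$, that bound promises relative distance $\delta$ when $k-i+1\le m(1-H_q(\delta))$. Here $H_q$ is the $q$-ary entropy function, defined by

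$$q^{H_q(\delta)}=(q-1)^\delta\,\delta^{-\delta}(1-\delta)^{-(1-\delta)}.$$

The greedy rule meets this bound at every level.

**Proposition 2.** *Let $0<\delta_1\le\dots\le\delta_{k-1}<1-1/q$ be rationals with $k-i<m(1-H_q(\delta_i))$. Set $g_k=(1,\dots,1)$, and choose each remaining $g_i$ by the greedy rule with $W=C_{i+1}$ and $\lambda=(q-1)(1-\delta_i)/\delta_i$. Then, for every $i<k$, the code $C_i$ has dimension $k-i+1$ and distance greater than $\delta_im$. The running time is polynomial in $m$, $q^k$ and the bit lengths of the $\delta_i$.*

*Proof.* We have $\lambda>1$, and direct substitution gives

$$1+\frac{\lambda-1}{q}=\frac{q-1}{q\delta_i}=\lambda^{1-\delta_i}\,q^{H_q(\delta_i)-1}.$$

By Lemma 1, every $w\in C_{i+1}$ satisfies

$$\lambda^{\operatorname{agr}(g_i,w)}\le q^{\,k-i-m(1-H_q(\delta_i))}\,\lambda^{(1-\delta_i)m}<\lambda^{(1-\delta_i)m}.$$

Independence and the bound on the number of zeros follow as in Theorem 1, with $(1-\delta_i)m$ in place of $m/d_i$. The operation count is unchanged, and each score is a power of the rational $\lambda$ with exponent at most $m$. □

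A single code can have the guarantees of both Theorem 2 and Proposition 2. For each generator, try both multipliers and keep the vector whose largest agreement with $C_{i+1}$ is smaller.

**Fewer specimens.** Suppose that the hypotheses of Proposition 1 hold at levels $1,\dots,\ell$, where $\ell\le k$. Let $n'\le q^k$ be a positive multiple of $q^\ell$, as in [4, Theorem 1]. Keep only the first $n'/q^{\ell-1}$ columns of each level-$\ell$ block. This deletes the same number of whole runs from each such block, and deleting columns preserves disjunctness. In the resulting $mq\times n'$ matrix, every level-$i$ block with $i\le\ell$ is therefore strongly $(n'/q^i,m)$-regular and $d_i$-disjunct.
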